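\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{The Critical Depth of Mutual Belief in Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
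\maketitle

\begin{abstract}
In the standard binary model of sequential social learning, the agents' view of each other's information is commonly believed. We determine how many orders of this belief a society of $N$ agents needs. For symmetric signals with smooth power tails of true exponent $\alpha$ and perceived exponent $\tilde\alpha\in[\alpha,\alpha+1)$, the threshold is
\[
\frac{\ee\,\tilde\alpha}{\alpha+1}\log N-\frac32\log\log N+O(1).
\]
Above it, with probability tending to one, deeper beliefs change no action. Below it, they can make almost every agent wrong, again with probability tending to one. For correctly perceived Gaussian signals the threshold is $(\ee+o(1))\log N$.
\end{abstract}

\section{Introduction}

To learn from another person's action, one must know what she already believed when she acted. Her belief came from earlier actions, which she had to interpret in the same way. Every observation thus adds a layer of reasoning about others. The theory of social learning resolves this regress by assuming common belief in rationality and in the distribution of signals. Under this assumption, agents with unbounded signals eventually herd on the correct action \citep{SS}.

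\citet{ABMPT} show that the commonly believed distribution need not be the true one. Agents who mildly underestimate each other's signals still learn, and their expected number of mistakes is finite. These \emph{condescending} agents share one view of the signals, and are certain at every order that it is shared. Arieli et al.\ single out nontrivial higher order beliefs as a direction left open. We ask how much of the infinite hierarchy is needed, with or without condescension.

Say that behavior has \emph{order $k$} if it is consistent with $k$ levels of belief in rationality and in the signal distribution, whatever is believed at deeper levels. Order $N$ determines the behavior of the first $N$ agents, because agent $N$ has only $N-1$ predecessors. Our main result is that a logarithmic order is enough, and that there is a sharp threshold. For symmetric signals with smooth power tails, correctly perceived or viewed with mild condescension, the threshold is
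\[
\kappa\log N-\tfrac32\log\log N ,
\]
for an explicit constant $\kappa<\ee$. If $k$ exceeds it by a diverging amount, then with high probability all $N$ agents act exactly as they would under common belief. If $k$ falls short by a diverging amount, then for some deeper beliefs society finds the correct action, abandons it, and stays wrong forever. A bounded number of orders therefore separates a society in which nearly everyone must be right from one in which nearly everyone may be wrong. For correctly perceived Gaussian signals the threshold is asymptotic to $\ee\log N$, whatever their precision.

Two further results concern power tails. First, very little is needed to overturn a correct herd at the critical time. It suffices that an arbitrarily slight condescension toward a single agent is buried at depth $k+1$, for $k$ even. Second, the benefit of mild condescension survives: with $O(\log N)$ orders of belief, the expected number of mistakes among the first $N$ agents is bounded independently of $N$.

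The proofs track how an error travels through the belief hierarchy during a herd. We show that it advances at the same pace, up to a bounded lag, as the earliest birth in successive generations of a branching process. The constants $\ee$ and $3/2$ both come from this comparison.

\paragraph{Related Literature.}
The model is that of \citet{Banerjee} and \citet{BHW}, with the unbounded signals of \citet{SS} and the misspecification of \citet{ABMPT}. Studying the deterministic belief path along a herd is a method we take from \citet{HMT}, \citet{RV} and Arieli et al. \citet{BHJ} study whether a planner can make learning efficient when the model is common knowledge.

It is known that shallow reasoning can prevent learning. The naive agents of \citet{ER} may herd on the wrong action, and \citet{GBR} show that such agents can unlearn the truth. \citet{BH} characterize long run learning among heterogeneous misspecified types, including level-$k$ types. \citet{FII} show that arbitrarily small misspecification can cause extreme failures. \citet{LT} study finite depths of reasoning on networks, and \citet{KW} find short chains of reasoning in herding experiments. We know of no earlier result showing that logarithmic depth suffices in the herding model, or identifying the depth that a population of given size needs.

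In games, predictions can be sensitive to arbitrarily high orders of belief \citep{Rubinstein,WYa}, although their effect decays under a global stability condition \citep{WYb}. Here the total sensitivity of an agent's belief to those of her predecessors grows like $\log N$, so there is no uniform contraction. Our solution concept is finite order rationalizability with restricted beliefs, in the spirit of \citet{BS}. Bounding it by alternating best responses is a familiar device under strategic substitutes \citep{Guesnerie}.

Logarithmic corrections with coefficient $3/2$ go back to \citet{Bramson}. We use a theorem of \citet{AF} on a branching random walk, from which they also obtain the height of a random recursive tree. Our contribution on this side is the comparison between that process and belief hierarchies.

\section{Model}

\subsection{Signals and Actions}

The state $\theta\in\{\ell,h\}$ equals $h$ with probability $\pi\in(0,1)$. Agents $n=1,2,\ldots$ act in turn, each trying to match the state with an action $a_n\in\{\ell,h\}$. Agent $n$ sees the history $I_n=(a_1,\ldots,a_{n-1})$ and a private signal. Signals are conditionally i.i.d., and we identify each with its log-likelihood ratio $L_n$ in favor of $h$. We write $\BP_h$ for the true probability conditional on $\theta=h$.

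\begin{assumption}[Symmetry and continuity]\label{as:sym}
There is a continuous density $\phi$ such that $L_n$ has density $\phi$ in state $h$, and $-L_n$ has density $\phi$ in state $\ell$.
\end{assumption}

It follows that $\phi(-x)=\ee^{-x}\phi(x)$. Let
\[
S(x)=\BP_h(L_n>x)=\int_x^\infty\phi(t)\,\dd t,\qquad
B(x)=\BP_h(L_n<-x)=\int_x^\infty\ee^{-t}\phi(t)\,\dd t .
\]
These are the probabilities that an agent overturns an incorrect and a correct consensus, respectively, when she assigns it log-odds $x$.

Agents read their own signals correctly. They attribute to others a \emph{perceived} density $\tilde\phi$, which also satisfies Assumption~\ref{as:sym}, with corresponding functions $\widetilde S$ and $\widetilde B$.

\subsection{Tails}

A density has \emph{power tails} with exponent $\alpha>0$ if, for some $\phi_0,c>0$,
\[
\phi(x)=\phi_0\,\ee^{-\alpha x}\big(1+O(\ee^{-cx})\big)\qquad\text{as }x\to\infty .
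\]
The private posterior $q=1/(1+\ee^{-L})$ then has a density asymptotically proportional to $q^{\alpha-1}$ near zero. This is a smooth version of the tail-regularity of \citet{ABMPT}, and it holds for their beta family.

A density has \emph{thin tails} if $S>0$ and $\phi(x)/S(x)\sim\lambda(x)$, where $\lambda$ is a positive nondecreasing $C^1$ function on $[0,\infty)$ with $\lambda\to\infty$ and $\lambda'/\lambda\to0$. Gaussian signals have thin tails, with $\lambda(x)$ proportional to $1+x$.

We always work in one of two cases.
\begin{itemize}
\item \emph{The power case:} $\phi$ and $\tilde\phi$ have power tails with exponents $\alpha$ and $\tilde\alpha$, and $\tilde\alpha-\alpha\in[0,1)$. Here we set $\lambda\equiv\tilde\alpha$.
\item \emph{The thin case:} $\tilde\phi=\phi$, and this density has thin tails.
\end{itemize}
In both cases we write $\Lambda(x)=\int_0^x\lambda(t)\,\dd t$.

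\subsection{The Common Belief Benchmark}

A \emph{cutoff strategy} of agent $n$ is a function $\rho_n\colon\{\ell,h\}^{n-1}\to\mathbb R$. It gives the log-odds that she assigns to $h$ before seeing her signal, so that $a_n=h$ if and only if $\rho_n(I_n)+L_n\ge0$. Define
\[
U(x)=\log\frac{1-\widetilde B(x)}{1-\widetilde S(x)},\qquad D_h(x)=U(x),\qquad D_\ell(x)=-U(-x),
\]
and let $r_1=\log\frac{\pi}{1-\pi}$. An agent who believes that her predecessors have signal density $\tilde\phi$ and strategies $\rho_1,\ldots,\rho_{n-1}$ arrives at the log-odds
\begin{equation}\label{eq:update}
r_1+\sum_{i<n}D_{a_i}\big(\rho_i(I_i)\big).
\end{equation}
Under common belief in $\tilde\phi$ and in rationality, agent $n$ therefore uses $r_n$, where $r_{n+1}=r_n+D_{a_n}(r_n)$. We call this profile the \emph{benchmark}.

When $\tilde\phi=\phi$ the benchmark is the usual equilibrium. With power tails it is the model of \citet{ABMPT}. They show that the number of mistakes is almost surely finite exactly when $\tilde\alpha-\alpha\in[0,1)$, and that it has finite expectation when $\tilde\alpha-\alpha\in(0,1)$.

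\subsection{Orders of Belief}

\begin{definition}
Every cutoff strategy has \emph{order $0$}. A strategy of agent $n$ has \emph{order $k+1$} if it gives the posterior log-odds under the prior $\pi$, the signal density $\tilde\phi$, and some probability distribution over order $k$ strategy profiles of her predecessors, independent of the state and the signals. A profile has order $k$ if each of its strategies does.
\end{definition}

Different agents may hold different conjectures, and these need not be correct. By induction, order $k+1$ implies order $k$, and the benchmark has every order.

Let $\cD_{k,N}$ be the event that some profile of order $k$, run on the same signals as the benchmark, leads one of the first $N$ agents to a different action.

\begin{definition}
Let $k=k(N)$, and let $N\to\infty$.
\begin{enumerate}
\item Order $k$ \emph{secures learning} if $\BP(\cD_{k,N})\to0$.
\item Order $k$ \emph{permits reversal} if there are times $t_N=o(N)$ and profiles of order $k(N)$ under which $\BP(a_n\neq\theta\text{ for all }n>t_N)\to1$.
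\end{enumerate}
\end{definition}

In (i) the number of mistakes among the first $N$ agents is bounded in probability, uniformly over deeper beliefs. In (ii) the fraction of these agents who err tends to one in probability, in each state.

\section{Results}

In the power case, define
\[
\kappa=\frac{\ee\,\tilde\alpha}{\alpha+1},\qquad k^*(N)=\kappa\log N-\frac32\log\log N .
\]

\begin{theorem}\label{thm:main}
Consider the power case.
\begin{enumerate}
\item If $k-k^*(N)\to+\infty$, then order $k$ secures learning.
\item If $k-k^*(N)\to-\infty$, then order $k$ permits reversal.
\end{enumerate}
\end{theorem}

Equivalently, $k$ orders of belief support a population of size about
\begin{equation}\label{eq:Nk}
N_k=\big(k^{3/2}\ee^{k}\big)^{1/\kappa}:
\end{equation}
the hypotheses of (i) and (ii) say that $N/N_k\to0$ and $N/N_k\to\infty$, respectively. For well-specified agents with uniformly distributed private posteriors, $\kappa=\ee/2$. Condescension raises $\kappa$, which approaches $\ee$ as $\tilde\alpha$ approaches $\alpha+1$. For thin tails the leading constant does not depend on the distribution.

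\begin{theorem}\label{thm:thin}
Consider the thin case. Order $k$ secures learning if $\liminf k/\log N>\ee$, and permits reversal if $\limsup k/\log N<\ee$.
\end{theorem}

The permanent reversals in these theorems use a freely chosen cutoff strategy at order $0$. The next result shows that a small change in one Bayesian model also overturns the herd, on the same time scale.

Fix an agent $n_0$ and $\gamma\in(0,1)$. In the \emph{doubtful model}, signals have density $\tilde\phi$, except that agent $n_0$ receives no signal with independent probability $\gamma$. A \emph{type $0$} agent acts as if rationality and the doubtful model were commonly believed. A \emph{type $j+1$} agent believes that all signals have density $\tilde\phi$ and that her predecessors are of type $0,1,2,\ldots$ one step below her own, that is, all of type $j$. Thus type $k$ has order $k$, and rationality is believed at every level.

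\begin{theorem}\label{thm:doubt}
Consider the power case, and fix $\gamma\in(0,1)$ and $\ve>0$. For every sufficiently large $n_0$ there is a constant $C$ such that the following holds for all large even $k$. In a population of type $k$ agents, with probability at least $1-\ve$, there is a time $t\in[N_k/C,\,CN_k]$ such that
\[
a_n=\theta\ \text{ for } n_0\le n<t,\qquad a_n\ne\theta\ \text{ for } t\le n\le\exp(\ee^{k/C}).
\]
\end{theorem}

Theorem~\ref{thm:main} does not bound the expected number of mistakes, since a rare departure from the benchmark may mislead almost everyone. Our last result does. Let $W_N$ be the number of mistakes among the first $N$ agents.

\begin{theorem}\label{thm:eff}
In the power case there are $c,C>0$ such that $\BP(\cD_{k,N})\le N^C\ee^{-ck}$ for all $k\ge0$ and $N\ge2$. If moreover $\tilde\alpha>\alpha$, then there is a constant $C'$ such that $\BE[W_N]\le C'$ for every $N\ge2$ and every profile of order at least $C'\log N$.
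\end{theorem}

Section~\ref{sec:dyn} explains these results, and the appendix proves them.

\section{Dynamics}\label{sec:dyn}

\subsection{Belief Updating along a Herd}

The function $U$ is positive and nonincreasing (Lemma~\ref{lem:tails}). A high action is always good news, but it is weaker news when the agent who took it was already optimistic. Overestimating a predecessor's belief therefore leads one to underestimate the evidence in her action.

Suppose that a run of high actions begins at benchmark log-odds $x_0\ge0$. Along the run these become $x_{n+1}=x_n+U(x_n)$, which increase to infinity. Given any sequence $(z^0_n)_{n\geq 0}$, define its \emph{iterates} by
\begin{equation}\label{eq:iter}
z^{j+1}_n=x_0+\sum_{i=0}^{n-1}U(z^j_i).
\end{equation}
Let $y^j$ be the iterates of the constant sequence $y^0_n=x_0$. These are the beliefs of level-$j$ thinkers, where level $0$ ignores the run. The map \eqref{eq:iter} reverses order, fixes $(x_n)$, and takes values at least $x_0$. Hence
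\begin{equation}\label{eq:order}
y^0_n\le y^2_n\le\cdots\le x_n\le\cdots\le y^3_n\le y^1_n .
\end{equation}
These sequences bound all hierarchies.

\begin{lemma}[Alternating bounds]\label{lem:sandwich}
\begin{enumerate}
\item If $n\le k$, then the only order $k$ strategy of agent $n$ is her benchmark strategy.
\item Let $I$ be a history of length $n_0-1$ with benchmark log-odds $x_0\ge0$. After $I$ and $n$ further high actions, every strategy of order $n_0+j$ is at least $y^j_n$ if $j$ is even, and at most $y^j_n$ if $j$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
The odds under a mixed conjecture are a weighted average of the odds under pure conjectures, so it suffices to bound \eqref{eq:update}. Part (i) follows by induction on $k$. In (ii), part (i) shows that the prior and the actions in $I$ contribute exactly $x_0$. The other terms are positive, which settles $j=0$. The inductive step follows because $U$ is nonincreasing.
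\end{proof}

\subsection{How Errors Travel through the Hierarchy}

The following calculation is informal. In the power case $x_n\approx\tilde\alpha^{-1}\log n$ and $|U'(x_n)|\approx1/n$. An error about agent $i$'s belief thus passes to later agents with weight $1/i$. After $k$ orders its total weight at time $n$ is roughly
\[
\sum_{i_1<\cdots<i_k<n}\frac{1}{i_1\cdots i_k}\approx\frac{(\log n)^k}{k!},
\]
which turns from large to small near $k=\ee\log n$.

This linear calculation is not enough, since the errors at deep orders are large. With $s=\log n$, the scaled errors $E^j=\tilde\alpha|z^j-x|$ approximately satisfy
\[
\frac{\dd E^{j+1}}{\dd s}=1-\ee^{-E^j}\quad(j\text{ odd}),\qquad
\frac{\dd E^{j+1}}{\dd s}=\ee^{E^j}-1\quad(j\text{ even}).
\]
The first equation, applied at every step, describes a branching process whose $k$th generation first appears near time
\[
m_k=\frac{k}{\ee}+\frac{3}{2\ee}\log k .
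\]
The second equation amplifies large errors, and could make them travel faster. We show that it does not. The reason is that where errors are still small, each additional order cuts them by more than half. This is enough for the concavity of the first equation to offset the convexity of the second.

Call $z^0$ \emph{admissible} if $x_0\le z^0_n\le x_n$ for all $n$, and $U(z^0_n)>U(x_n)$ for some $n$. The sequence $y^0$ is admissible. The formal result is that beliefs of even order follow the benchmark up to a ceiling, and then stall.

\begin{proposition}[The ceiling]\label{prop:wall}
Fix $x_0\ge0$ and an admissible $z^0$. There are a constant $K$ and numbers $\xi^-_k,\xi^+_k$ such that, for all large even $k$ and all $n$,
\[
\min\Big\{x_n-\frac{K}{\lambda(x_n)},\ \xi^-_k\Big\}\le y^k_n\le z^k_n\le\xi^+_k .
\]
In the power case $\Lambda(\xi^\pm_k)=m_k+O(1)$. In the thin case $\Lambda(\xi_k^\pm)\sim k/\ee$.
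\end{proposition}

\subsection{Reversal}

At the ceiling $\xi$, each agent breaks a correct herd with probability about $B(\xi)$. In the power case the herd therefore lasts for about $\ee^{(\alpha+1)m_k/\tilde\alpha}=N_k$ periods.

Meanwhile, agents attribute to their predecessors the beliefs $z^{k-1}$, which grow linearly in time. When someone finally dissents, her successors think that she was nearly certain of the consensus, and that only an overwhelming signal could have moved her. They follow her into the wrong action.

\subsection{Efficient Learning}

Theorem~\ref{thm:eff} requires control of unlikely histories with many switches. We show that along any history, the depth needed to approximate the benchmark is at most linear in the total variation of the benchmark log-odds. Over $N$ periods this variation is $O(\log N)$, outside an event of polynomially small probability.

\section{Conclusion}

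For the signals studied here, the predictions of common belief for $N$ agents rest on only logarithmically many orders of belief. Those orders cannot be dispensed with: below the threshold, beliefs about beliefs can reverse the outcome.

The negative results show what some hierarchies do, and make no claim about a typical one. For thin tails we have identified only the leading term of the threshold, and we have not found the best constant in Theorem~\ref{thm:eff}. Bounded signals, richer state spaces and partial observation of the history are not covered. The last of these seems especially interesting, because the network determines the chains along which errors can travel.

\appendix

\section{Preliminaries}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and on objects that have been fixed, but not on $n$, $k$ or $N$. We write $f\asymp g$ if $cg\le f\le Cg$, and set $\mu=-U'/U$.

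\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item $U$ is positive, nonincreasing and $C^1$. Moreover $U(-x)>x$ for all $x$, and there is $C_0$ such that $U(-x)\le x+C_0$ for $x\ge0$.
\item As $x\to\infty$, $\mu\sim\lambda$ and $\lambda U=O(\ee^{-\Lambda/2})$. In the thin case $\log B\sim-\Lambda$. In the power case
\[
\mu(x)=\tilde\alpha+O(\ee^{-cx}),\qquad U(x)\asymp\ee^{-\tilde\alpha x},\qquad B(x)\asymp\ee^{-(\alpha+1)x},
\]
and $|U'|\le C\min\{1,U\}$ on all of $\mathbb R$.
\item For $x\ge0$, $cU(x)\le S(x)\le C\ee^{-cx}$ and $B(x)\le C\ee^{-cx}U(x)$. For fixed $K>0$, also $B(x-K/\lambda(x))\le CB(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the perceived distribution in state $\ell$, the mean of $\ee^L$ is one, and its mean conditional on $L>-x$ is $\ee^{U(x)}$. Since $L$ is unbounded, $U$ is positive and nonincreasing, and $U(x)>-x$. Also
\[
U(-x)=\log\frac{\widetilde S(x)}{\widetilde B(x)},\qquad
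-U'(x)=\tilde\phi(x)\Big(\frac1{1-\widetilde S(x)}-\frac{\ee^{-x}}{1-\widetilde B(x)}\Big).
\]
As $\widetilde B\le\ee^{-x}\widetilde S$, both $U/\widetilde S$ and $-U'/\tilde\phi$ equal $1+O(\ee^{-x}+\widetilde S)$ for large $x$.

In the power case, integrating the densities gives the stated asymptotics and $\widetilde B\asymp\ee^{-x}\widetilde S$. The derivative of $x\mapsto U(-x)$ tends to $(\tilde\alpha+1)-\tilde\alpha=1$. With continuity and $\mu\to\tilde\alpha$, this gives the global bound on $|U'|$.

In the thin case $\log S\sim-\Lambda$ and $x=o(\Lambda(x))$. For each $t>0$ we have $S(x+t)/S(x)\to0$, and so $B\sim\ee^{-x}S$.

In both cases, then, $\mu\sim\lambda$, $\log U\sim-\Lambda$, $\log\lambda=o(\Lambda)$ and $-B'/B=O(\lambda)$. The remaining claims follow from these relations, using $\alpha\le\tilde\alpha<\alpha+1$ in the power case.
\end{proof}

The increments of $(x_n)$ are $U(x_n)\le U(0)$. Part (iii) therefore gives, uniformly in $x_0\ge0$ and $x\ge0$,
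\begin{equation}\label{eq:sumB}
\sum_{n:\,x_n\ge x}B(x_n)\le C\sum_{n:\,x_n\ge x}\ee^{-cx_n}(x_{n+1}-x_n)\le C\ee^{-cx}.
\end{equation}
The first assertion of the next lemma is known \citep{SS,ABMPT}. Let $V_N=\sum_{n<N}|r_{n+1}-r_n|$.

\begin{lemma}\label{lem:bench}
In the benchmark, almost surely $a_n=\theta$ for all large $n$, and $|r_n|\to\infty$. In the power case $\BP(V_N>v)\le N^C\ee^{-cv}$ for all $N\ge2$ and $v\geq 0$.
\end{lemma}

\begin{proof}
Divide the actions into maximal runs. By Lemma~\ref{lem:tails}(i), after the first action of a run the log-odds favor that action and have absolute value at most $C$. The \emph{height} of a run is the supremum of these absolute values during the run.

Condition on the state and on the history through the first action of a run. By \eqref{eq:sumB} and $B(0)<1$, a correct run is infinite with probability at least some $c_0>0$, and ends at height at least $x$ with probability at most $C\ee^{-cx}$. An incorrect run reaches height $x$ with probability at most
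\[
\exp\Big(-\sum_{x_n<x}S(x_n)\Big)\le\exp\Big(-c\sum_{x_n<x}U(x_n)\Big)\le C\ee^{-cx}.
\]
Thus incorrect runs end, and some correct run does not.

Let $Z$ be the sum of the heights of the finite runs. For small $t>0$, the conditional expectation of $\ee^{t\cdot\text{height}}\one_{\{\text{the run is finite}\}}$ is at most $1+Ct$ for an incorrect run, and at most $1-c_0+Ct$ for a correct one. Choose $t$ so that the product of these bounds is below one. Summing over the number of runs gives $\BE[\ee^{tZ}]<\infty$. In the power case $\ee^{\tilde\alpha x_n}$ has bounded increments, so the final run rises to at most $C\log N$ by time $N$. Hence $V_N\le|r_1|+2Z+C\log N$, and Markov's inequality applies.
\end{proof}

\section{A Branching Process}

Let $g(t)=1-\ee^{-t}$. This function is increasing, concave and subadditive on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:g}
\frac{t}{1+t}\le g(t)\le\frac{t}{1+t/2}.
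\end{equation}
For a nonnegative function $P$ on $[0,\infty)$, let $(\cT P)(s)=\int_0^sg(P(t))\,\dd t$. Define
\[
P_1(s)=s,\qquad P_{k+1}=\cT P_k,\qquad p_k=g(P_k),
\]
and extend these functions by zero to $s<0$.

Consider a population whose founder is born at time $0$, and in which every individual has children at the points of an independent rate one Poisson process started at her birth. Let $M_k$ be the first birth time in generation $k$. By Poisson thinning of the founder's children, $\BP(M_k>s)=\ee^{-P_k(s)}$. In particular $P_{k+1}\le P_k$.

We use the following published result: \emph{the sequence $M_k-m_k$ is tight} (\citealp{AF}; see \citealp{Aidekon}, for convergence in law). It implies that for every $t>0$ there is a constant $C$ such that
\begin{equation}\label{eq:tight}
P_k(m_k-C)\le t\le P_k(m_k+C)\qquad\text{for all }k.
\end{equation}

\begin{lemma}[The leading edge]\label{lem:edge}
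There is $\delta\in(0,0.01]$ such that, for all $k\ge1$ and $s>0$, if $P_{k+1}(s)\le\delta$ then $P_{k+1}(s)\le0.48\,p_k(s)$.
\end{lemma}

\begin{proof}
Let $\nu=0.46$ and $H(t)=\nu(t+bt^{3/2})$, with $b\ge1/\nu$ large. We claim that $P_{k+1}\le H(P_k)$ for all $k$. For $k=1$ this holds because $P_2(s)\le\min\{s,s^2\}\le s^{3/2}$.

Assume the claim for $k$, and put $t=P_k(s)$ and $u=P_{k+1}(s)$. The derivatives of $P_{k+2}$ and $H(P_{k+1})$ at $s$ are $g(u)$ and $H'(u)g(t)$. Both functions vanish at zero, so it suffices to show that $g(u)\le H'(u)g(t)$. Since $u\le t$, this holds if $H'(u)\ge1$.

Otherwise $u=O(b^{-2})$. Let $v=H^{-1}(u)$, so that $v\le t$ and $v\le u/\nu=O(b^{-2})$. By \eqref{eq:g}, and since $\frac32\sqrt\nu>1.01$,
\[
\frac{g(u)}{g(t)}\le\frac{u(1+v)}{v}=\nu(1+b\sqrt v)(1+v),\qquad H'(u)\ge\nu(1+1.01\,b\sqrt v).
\]
The first bound is at most the second if $v+\sqrt v/b\le0.01$, which holds for large $b$. This proves the claim.

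It follows that $p_k(s)\ge g(H^{-1}(u))$, where $u=P_{k+1}(s)$. The right side is asymptotic to $u/0.46$ as $u\to0$, which gives the lemma.
\end{proof}

Since $P_{k+1}'=p_k$, we have $P_{k+1}'\ge2P_{k+1}$ wherever $P_{k+1}\le\delta$. Together with \eqref{eq:tight}, this gives
\begin{equation}\label{eq:left}
P_k(m_k-C-t)\le\delta\ee^{-2t}\qquad\text{for all }k\ge2,\ t\ge0 .
\end{equation}

Fix $\beta\ge100$ with $2/\sqrt\beta\le g(\delta)$, and let $K=\log(1+\beta)>2$. The upper envelopes for the errors will be
\[
A_k=\log(1+\beta p_k)\quad(k\text{ even}),\qquad A_k=\beta P_k\quad(k\text{ odd}).
\]
For even $k$ let $\psi_k=A_{k-1}/(1+A_{k-1}/2)$, which is nondecreasing.

\begin{lemma}[Upper envelope]\label{lem:upper}
Let $k\ge2$ be even and $s>0$.
\begin{enumerate}
\item $A_{k+1}'=\ee^{A_k}-1$, and this function is nondecreasing.
\item If $P_k(s)\le\delta$, then at $s$ we have $A_k'\ge\psi_k$, $A_k\le K\psi_k$ and $A_{k+1}\le A_{k+1}'$.
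\item If $A_{k+1}(s)\le2$, then $P_k(s)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because both sides equal $\beta p_k$.

For (ii), note that $p_k'=(1-p_k)p_{k-1}$, and that $p_k\le\min\{\delta,0.48\,p_{k-1}\}$ by Lemma~\ref{lem:edge}. Using \eqref{eq:g},
\[
\frac1{A_k'}=\frac{1}{\beta p_{k-1}}\Big(1+\frac{(\beta+1)p_k}{1-p_k}\Big)
\le\frac1{A_{k-1}}+\frac1\beta+\frac{0.48(\beta+1)}{\beta(1-\delta)}
\le\frac1{A_{k-1}}+\frac12=\frac1{\psi_k}.
\]
Next, $A_k\le\min\{A_{k-1},K\}\le K\psi_k$. Finally $P_{k+1}\le P_k\le\delta$, so Lemma~\ref{lem:edge} gives $A_{k+1}\le\beta p_k=A_{k+1}'$.

For (iii), $p_k'\le1$ implies $P_{k+1}(s)\ge\int_0^sp_kp_k'=p_k(s)^2/2$. Hence $p_k(s)\le2/\sqrt\beta\le g(\delta)$.
\end{proof}

The lower envelope must vanish at early times, where the discrete steps are too coarse. Let $c_*=g(1/4)^4/\ee$. Given an integer $J$, set $b_j=0$ for $j<J$ and $b_j=c_*j$ for $j\ge J$. Define
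\[
Q_1=P_1,\qquad Q_{j+1}=\cT\big(Q_j\one_{(b_j,\infty)}\big),
\]
again extended by zero to negative arguments. These functions are nondecreasing, and $Q_j\le P_j$.

\begin{lemma}[Lower envelope]\label{lem:lower}
There are $J$ and $C$ such that $Q_k(m_k+C)\ge1/2$ for all $k$.
\end{lemma}

\begin{proof}
Since $g(t)\le t$, we have $P_j(s)\le s^j/j!$. Following first-born children for $4j$ generations shows that $p_{4j}(j)\ge g(1/4)^{4j}$. Thus
\[
P_j(c_*j)\le(\ee c_*)^j=g(1/4)^{4j}\le P_{4j}(j),
\]
and so $Q_j(s)\le Q_j(s)\one_{\{s>b_j\}}+P_{4j}(s+j)$ for $s\ge0$. The operator $\cT$ is monotone and subadditive, and $\cT[P_i(\cdot+j)]\le P_{i+1}(\cdot+j)$. As $Q_k=P_k$ for $k\le J$, induction on $k$ yields
\[
P_k(s)\le Q_k(s)+\sum_{J\le j<k}P_{k+3j}(s+j)\qquad\text{for }s\ge0 .
\]
By \eqref{eq:tight}, choose $C$ so that $P_k(s)\ge1$ at $s=m_k+C$. Then $s+j\le m_{k+3j}+C-(3/\ee-1)j$. Since $3>\ee$, \eqref{eq:left} shows that the sum is at most $1/2$ for $J$ large, uniformly in $k$.
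\end{proof}

\section{Proof of Proposition~\ref{prop:wall}}

Fix $x_0\ge0$ and an admissible $z^0$. Since \eqref{eq:iter} reverses order, $y^j\le z^j\le x$ for even $j$, and $z^j\ge x$ for odd $j$. Define
\[
E^j_n=\lambda(x_n)\,|z^j_n-x_n|,\qquad \Delta_n=\lambda(x_n)U(x_n).
\]

\subsection{The Evolution of the Errors}

For fixed $j$ all the differences $U(z^j_n)-U(x_n)$ have the same sign. Hence
\begin{equation}\label{eq:exact}
E^{j+1}_{n+1}=\frac{\lambda(x_{n+1})}{\lambda(x_n)}\left(E^{j+1}_n+\Delta_n\left|\frac{U(z^j_n)}{U(x_n)}-1\right|\right).
\end{equation}
In particular $E^{j+1}_n$ is nondecreasing in $n$.

By Lemma~\ref{lem:tails}(ii) and $\lambda'/\lambda\to0$, uniformly for $|t|\le K$,
\[
\log\frac{U(x_n+t/\lambda(x_n))}{U(x_n)}=-t\,(1+o(1)),\qquad 1\le\frac{\lambda(x_{n+1})}{\lambda(x_n)}\le1+o(\Delta_n).
\]
In the power case the first $o(1)$ is $O(\ee^{-cx_n})$, and the second ratio is one. Also $\Delta_n\to0$, and $U$ is monotone and locally Lipschitz. There is therefore a nonnegative sequence $\eta_n\to0$, with $\eta_n=O(\ee^{-cx_n})$ in the power case, such that for all $j$ and $n$
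\begin{align}
E^{j+1}_{n+1}&\ge E^{j+1}_n+(1-\eta_n)\Delta_n\,g\big(\min\{E^j_n,1\}\big),\label{eq:L}\\
E^{j+1}_{n+1}&\le(1+\eta_n\Delta_n)E^{j+1}_n+(1+\eta_n)\Delta_n\Psi.\label{eq:Up}
\end{align}
In \eqref{eq:Up} we may take $\Psi=\ee^{E^j_n}-1$ if $j$ is even and $E^j_n\le K$. We may take $\Psi=g(E^j_n)$ if $j$ is odd and $E^j_n\le K$, and $\Psi=1$ whenever $j$ is odd.

We will use clocks $(s_n)$ with increments $(1+O(\eta_n))\Delta_n$. We have $\Lambda(x_{n+1})-\Lambda(x_n)\sim\Delta_n$. In the power case this is an equality, and $\sum\eta_n\Delta_n<\infty$ as in \eqref{eq:sumB}. Every such clock thus has bounded increments and satisfies
\begin{equation}\label{eq:clock}
s_n\sim\Lambda(x_n),\qquad\text{and in the power case}\quad s_n=\Lambda(x_n)+O(1).
\end{equation}

\subsection{Beliefs Follow the Benchmark up to the Ceiling}

In this subsection take $z^0=y^0$. Let $s_0=1$ and $s_{n+1}=s_n+(1+(K+1)\eta_n)\Delta_n$. We claim that for even $k\ge2$,
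\begin{equation}\label{eq:claimU}
P_k(s_n)\le\delta\quad\Longrightarrow\quad E^k_n\le A_k(s_n)\ \text{ and }\ E^{k+1}_n\le A_{k+1}(s_n).
\end{equation}
We use induction on $k$ and, for each $k$, on $n$. The errors vanish at $n=0$. Suppose that $P_k(s_{n+1})\le\delta$, so that both inequalities hold at $n$.

First, \eqref{eq:Up} holds for $j=k-1$ with $\Psi=\psi_k(s_n)$. Indeed, if $A_{k-1}(s_n)>2$ then $\psi_k(s_n)>1$. This is always so for $k=2$, since $A_1(s_n)\ge\beta$. Otherwise $k\ge4$, and Lemma~\ref{lem:upper}(iii) with the claim for $k-2$ gives $E^{k-1}_n\le A_{k-1}(s_n)\le2$. Then $g(E^{k-1}_n)\le\psi_k(s_n)$ by \eqref{eq:g}. Lemma~\ref{lem:upper}(ii) now yields
\[
E^k_{n+1}\le A_k(s_n)+\big(1+(K+1)\eta_n\big)\Delta_n\psi_k(s_n)\le A_k(s_{n+1}).
\]
Second, $E^k_n\le A_k(s_n)\le K$. So \eqref{eq:Up} for $j=k$, with parts (i) and (ii) of Lemma~\ref{lem:upper}, yields
\[
E^{k+1}_{n+1}\le A_{k+1}(s_n)+(1+2\eta_n)\Delta_nA_{k+1}'(s_n)\le A_{k+1}(s_{n+1}).
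\]
This proves \eqref{eq:claimU}.

Take $C$ from \eqref{eq:tight} with $t=\delta$. For large $k$ let $n_k$ be the last $n$ with $s_n\le m_k-C$. By \eqref{eq:claimU}, $y^k_n\ge x_n-K/\lambda(x_n)$ for $n\le n_k$. Since $y^k_n$ is nondecreasing in $n$, for later $n$ it is at least
\[
\xi^-_k:=x_{n_k}-K/\lambda(x_{n_k}).
\]
Finally $\Lambda(\xi^-_k)=\Lambda(x_{n_k})+O(1)$ and $s_{n_k}=m_k+O(1)$, so \eqref{eq:clock} gives the stated asymptotics of $\xi^-_k$.

\subsection{Beliefs Stall at the Ceiling}

Return to a general admissible $z^0$. By \eqref{eq:exact}, $E^1_n$ is eventually bounded away from zero. Choose $n_1$ such that $E^1_{n_1}>0$ and $\eta_n\le1/2$ for $n\ge n_1$. Define a new clock by $s_{n_1}=0$ and $s_{n+1}=s_n+(1-\eta_n)\Delta_n$. By \eqref{eq:L} there is $\ve\in(0,1/2]$ such that $E^2_n\ge\ve s_n$ for $n\ge n_1$.

Take $J$ from Lemma~\ref{lem:lower}, and let
\[
\zeta_j=\sup\{s_{n+1}-s_n:\ s_{n+1}>b_j\},\qquad \sigma_j=\sum_{1\le i<j}\zeta_i .
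\]
Since $s_n\le\Lambda(x_n)$, Lemma~\ref{lem:tails}(ii) gives $s_{n+1}-s_n\le C\ee^{-s_n/2}$. Thus $\zeta_j$ decays geometrically and $\sigma_j$ is bounded. We claim that
\begin{equation}\label{eq:claimL}
E^{j+1}_n\ge\ve\,Q_j(s_n-\sigma_j)\qquad\text{for }j\ge1,\ n\ge n_1 .
\end{equation}
This holds for $j=1$. Assume it for $j$, and let $G=g(Q_j\one_{(b_j,\infty)})$. By concavity and $g(1)>\ve$, we have $g(\min\{\ve t,1\})\ge\ve g(t)$ for $t\ge0$. So \eqref{eq:L} gives
\[
E^{j+2}_n\ge\ve\sum_{i=n_1}^{n-1}(s_{i+1}-s_i)\,G(s_i-\sigma_j).
\]
For $t\in[s_i,s_{i+1}]$ we have $G(s_i-\sigma_j)\ge G(t-\sigma_{j+1})$. If $s_{i+1}>b_j$ this is because $s_i\ge t-\zeta_j$, and otherwise the right side is zero. The sum is therefore at least $\int_0^{s_n}G(t-\sigma_{j+1})\,\dd t=Q_{j+1}(s_n-\sigma_{j+1})$. This proves \eqref{eq:claimL}.

Let $k$ be large and even. By \eqref{eq:claimL} and Lemma~\ref{lem:lower}, there is $n_*$ with $s_{n_*}=m_k+O(1)$ such that $E^{k-2}_n\ge\ve/2$ for all $n\ge n_*$. By \eqref{eq:L}, $E^{k-1}_n\ge c(s_n-s_{n_*})$ for these $n$. Since $k-1$ is odd and $\mu\ge\lambda(x_n)/2$ on $[x_n,\infty)$,
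\[
U(z^{k-1}_n)\le U(x_n)\,\ee^{-E^{k-1}_n/2}\le\frac{2(s_{n+1}-s_n)}{\lambda(x_{n_*})}\,\ee^{-c(s_n-s_{n_*})/2}.
\]
Summing over $n\ge n_*$ and using $z^k_{n_*}\le x_{n_*}$, we obtain
\[
\sup_nz^k_n\le\xi^+_k:=x_{n_*}+C/\lambda(x_{n_*}).
\]
As $\lambda'/\lambda\to0$, we have $\Lambda(\xi_k^+)=\Lambda(x_{n_*})+O(1)$. Now \eqref{eq:clock} completes the proof.\qed

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:thin} and~\ref{thm:doubt}}

We condition on $\theta=h$; the other state is handled by exchanging $h$ and $\ell$. Fix $\ve>0$. By Lemma~\ref{lem:bench}, for large $n_0\ge2$ the event $\Omega_0$ that all benchmark actions from $n_0-1$ on are correct has probability at least $1-\ve$ in each state. Fix such an $n_0$.

Below, $I$ ranges over the histories of length $n_0-1$ that end in $h$, and $(I,h^n)$ denotes $I$ followed by $n$ high actions. Each $I$ determines benchmark log-odds $x_0>0$, and with them $x_n$, $y^j_n$ and $\xi^\pm_j$. There are finitely many such histories, so all estimates can be taken uniform in $I$.

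In the thin case put $N_k=\ee^{k/\ee}$. Proposition~\ref{prop:wall} and Lemma~\ref{lem:tails}(ii) give
\begin{equation}\label{eq:Bxi}
B(\xi^\pm_j)\asymp N_j^{-1}\ \text{ (power case)},\qquad B(\xi^\pm_j)=N_j^{-1+o(1)}\ \text{ (thin case)}.
\end{equation}
If $y^j_n<\xi^-_j$, then $y^j_n\ge x_n-K/\lambda(x_n)$. So by Lemma~\ref{lem:tails}(iii) and \eqref{eq:sumB}, as $j\to\infty$ through even values,
\begin{equation}\label{eq:early}
\sum_{n\ge j/2:\ y^j_n<\xi^-_j}B(y^j_n)\le C\sum_{n\ge j/2}B(x_n)\longrightarrow0 .
\end{equation}

\subsection{Above the Threshold}

Let $j$ be the largest even integer not exceeding $k-n_0$. Suppose that $\Omega_0$ occurs and that an order $k$ profile departs from the benchmark by time $N$. By Lemma~\ref{lem:sandwich}(i), the first agent to depart is $n_0+n$ for some $n$ with $j<n\le N$. She sees a history $(I,h^n)$ and chooses $\ell$. By Lemma~\ref{lem:sandwich}(ii), $L_{n_0+n}<-y^j_n$. This last event does not depend on the profile. By \eqref{eq:early},
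\[
\BP_h(\cD_{k,N})\le\ve+\sum_I\sum_{j<n\le N}B(y^j_n)\le\ve+o(1)+N\sum_IB(\xi^-_j).
\]
By \eqref{eq:Bxi}, the last term vanishes if $N/N_k\to0$ in the power case, and if $\liminf k/\log N>\ee$ in the thin case. Since $\ve$ is arbitrary, order $k$ secures learning.

\subsection{Below the Threshold}

A profile of higher order also has order $k$. Replacing $k$ by the least even integer above $\max\{k,\log\log N\}$ preserves the hypotheses, so we assume that $k$ is even and tends to infinity. Let $t=\lceil\sqrt{NN_k}\rceil$. Then $t=o(N)$, and $tB(\xi^+_k)\to\infty$ by \eqref{eq:Bxi}.

\paragraph{The profile.} By Lemma~\ref{lem:tails}(iii) we can choose $R>0$ such that $R_i=R+(i-1)U(0)$ satisfies
\[
\sum_{i\ge1}U(R_i)\le1,\qquad\sum_{i\ge1}S(R_i)\le\ve .
\]
Let $\rho^0$ agree with the benchmark for agents up to $n_0$. For $n\ge0$ and $i\ge1$ set
\[
\rho^0(I,h^n)=x_0,\qquad\rho^0(I,h^n,\ell^i)=-R_i .
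\]
Use the mirror image of this rule when $a_{n_0-1}=\ell$, and set $\rho^0=0$ at all remaining histories. Let $\rho^{j+1}$ be given by \eqref{eq:update} with all predecessors using $\rho^j$. Then $\rho^j$ has order $j$, agrees with the benchmark up to agent $n_0$, and satisfies $\rho^j(I,h^n)=y^j_n$. All agents use $\rho^k$.

\paragraph{The correct herd breaks.} After $I$, the first low action is taken by agent $n_0+\tau$, where
\[
\tau=\min\{n\ge0:\ L_{n_0+n}<-y^k_n\}.
\]
We have $\BP_h(\tau\ge t)\le(1-B(\xi^+_k))^t\to0$. On $\Omega_0$, Lemma~\ref{lem:sandwich}(i) gives $\tau>k-n_0\ge k/2$ for the realized $I$.

Let $\Gamma=\xi^+_k+R+C_0+1$. We claim that $\BP_h(\tau\ge k/2,\ y^{k-1}_\tau<\Gamma)\to0$. This probability is at most the sum of $B(y^k_n)$ over $n\ge k/2$ with $y^{k-1}_n<\Gamma$. The terms with $y^k_n<\xi^-_k$ are covered by \eqref{eq:early}. For the others, Lemma~\ref{lem:tails}(iii) and \eqref{eq:order} give
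\[
B(y^k_n)\le C\ee^{-c\xi^-_k}\,U(y^{k-2}_n)=C\ee^{-c\xi^-_k}\big(y^{k-1}_{n+1}-y^{k-1}_n\big).
\]
Their sum is at most $C\ee^{-c\xi^-_k}(\Gamma+U(0))$. Since $\Lambda(2x)\ge2\Lambda(x)$ and $\Lambda(\xi_k^+)\sim\Lambda(\xi_k^-)$, eventually $\xi^+_k\le2\xi^-_k$. As $\xi_k^-\to\infty$, the claim follows.

\paragraph{The wrong herd persists.} Suppose that $y^{k-1}_\tau\ge\Gamma$, and put $w^j_i=-\rho^j(I,h^\tau,\ell^i)$. For $j\ge1$, \eqref{eq:update} gives
\[
w^j_1=U(-y^{j-1}_\tau)-y^j_\tau,\qquad w^j_{i+1}=w^j_i+U(w^{j-1}_i).
\]
For $j\le k$, \eqref{eq:order} shows that $y^j_\tau\ge\Gamma$ if $j$ is odd, and $0<y^j_\tau\le\xi^+_k$ if $j$ is even. By Lemma~\ref{lem:tails}(i), $w^j_1\le-1$ for odd $j<k$, and $w^j_1\ge R$ for even $j\le k$.

Let $j\le k-2$ be even, and suppose that $w^j_i\ge R_i$ for all $i$, as is the case for $j=0$. Then $w^{j+1}_i\le-1+\sum_{i'}U(R_{i'})\le0$ for all $i$. Hence $w^{j+2}$ has increments at least $U(0)$, and $w^{j+2}_i\ge R_i$. By induction $w^k_i\ge R_i$ for all $i$. The conditional probability that any later agent chooses $h$ is therefore at most $\sum_iS(R_i)\le\ve$.

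Let $t_N=2t$, which does not depend on $\ve$. We have found order $k$ profiles under which all agents after $t_N$ are wrong with probability at least $1-2\ve-o(1)$, in each state. As $\ve$ is arbitrary, the supremum of this probability over order $k$ profiles tends to one. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:thin}.\qed

\subsection{Proof of Theorem~\ref{thm:doubt}}

Choose $\bar x>0$ such that $-1<U'<0$ on $[\bar x,\infty)$. By Lemma~\ref{lem:bench}, for large $n_0$ we may add the requirement $x_0\ge\bar x$ to $\Omega_0$, keeping its probability at least $1-\ve$. We consider only histories $I$ that meet this requirement.

At $(I,h^n)$, a type $0$ agent has log-odds $z^0_n$, where $z^0_0=x_0$,
\[
z^0_1=x_0+\log\frac{1-(1-\gamma)\widetilde B(x_0)}{1-(1-\gamma)\widetilde S(x_0)}\in(x_0,x_1),
\]
and $z^0_{n+1}=z^0_n+U(z^0_n)$ for $n\ge1$. By the choice of $\bar x$, this sequence is admissible. Type $j$ has log-odds $z^j_n$ at the same history.

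Let $n_0+\tau$ be the first agent after $I$ to choose $\ell$. As before, $\tau\ge k/2$ on $\Omega_0$ for large $k$. By Proposition~\ref{prop:wall}, \eqref{eq:Bxi} and \eqref{eq:early}, for each fixed $b>1$,
\[
\BP_h(k/2\le\tau<N_k/b\mid I)\le C/b+o(1),\qquad\BP_h(\tau>bN_k\mid I)\le\ee^{-cb}.
\]
Fix $b$ so large that $C/b+\ee^{-cb}\le\ve$.

Suppose that $\tau\ge N_k/b$. Since $z^{k-2}\le\xi^+_{k-2}$ and $\tilde\alpha<\alpha+1$,
\[
z^{k-1}_\tau\ge\tau\,U(\xi^+_{k-2})\ge c\exp\Big(\Big(\frac{\alpha+1}{\tilde\alpha}-1\Big)m_k\Big),
\]
whereas $z^k_\tau\le\xi^+_k=O(k)$. After the low action, the log-odds of type $k$ are
\[
z^k_\tau-U(-z^{k-1}_\tau)<z^k_\tau-z^{k-1}_\tau\le-\ee^{c_1k}
\]
for some $c_1>0$ and all large $k$. They only fall with further low actions. Each later agent therefore ends the run with conditional probability at most $S(\ee^{c_1k})\le C\exp(-\alpha\ee^{c_1k})$. With probability $1-o(1)$ the run lasts at least $\exp(\ee^{c_1k/2})$ periods.

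The conclusion thus holds with $t=n_0+\tau$ and a suitable $C$, with probability at least $1-2\ve-o(1)$. Starting from $\ve/3$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:eff}}

The bound $|U'|\le C\min\{1,U\}$ shows that $U$ and $\log U$ are both Lipschitz. Hence there is $C_1\ge1$ such that for both actions $a$, all $r$ and all $|t|\le3$,
\begin{equation}\label{eq:lip}
|D_a(r+t)-D_a(r)|\le C_1|t|\min\{1,|D_a(r)|\}.
\end{equation}
Let $\eta=\min\{U(0)/2,\,1/(4C_1)\}$, and choose an integer $G$ with $2^G\ge48C_1$.

Fix a history $I_N$ and let $v_i=|r_{i+1}-r_i|$. Partition the agents $1,\ldots,N$ into consecutive blocks. Make each block in turn as long as possible, subject to the sum of $v_i$ over all its members but the last being at most $\eta$. There are at most $1+V_N/\eta$ blocks. If $a_i\ne a_{i-1}$ then $v_i\ge U(0)>\eta$, by Lemma~\ref{lem:tails}(i). So within a block all members but the last take the same action.

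Let $d^k_n$ be the supremum of $|\rho_n(I_n)-r_n|$ over the order $k$ strategies of agent $n$.

\begin{lemma}\label{lem:blocks}
If agent $n$ is in block $b$ and $k\ge Gb$, then $d^k_n\le3\cdot2^{Gb-k}$.
\end{lemma}

\begin{proof}
We use induction on $b$. As in Lemma~\ref{lem:sandwich}, it suffices to consider pure conjectures. Suppose that the agents in earlier blocks use strategies of order $k\ge G(b-1)$. By \eqref{eq:lip} and the induction hypothesis, their total contribution to \eqref{eq:update} differs from its benchmark value by at most
\begin{equation}\label{eq:past}
\sum_{b'<b}C_1(\eta+1)\cdot3\cdot2^{Gb'-k}\le12C_1\,2^{G(b-1)-k}\le\tfrac14\,2^{Gb-k}.
\end{equation}
This is at most one for $k\ge Gb-2$.

Let $n'$ be the first member of block $b$. By symmetry, assume that the common action in the block is $h$. Since $U>0$, every order $Gb-1$ strategy of a member $n$ is at least $r_{n'}-1\ge r_n-2$ at $I_n$. Since $U$ is nonincreasing, every order $Gb$ strategy of hers is then at most
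\[
r_{n'}+1+\sum_{n'\le i<n}U(r_i-2)\le r_n+1+(1+2C_1)\eta\le r_n+2 .
\]
Order $Gb$ implies order $Gb-1$, so $d^{Gb}_n\le2$. This proves the bound for $k=Gb$. If it holds throughout the block for some $k\ge Gb$, then \eqref{eq:lip} and \eqref{eq:past} give
\[
d^{k+1}_n\le\tfrac14\,2^{Gb-k}+3C_1\eta\,2^{Gb-k}\le2^{Gb-k}\le3\cdot2^{Gb-k-1}.\qedhere
\]
\end{proof}

Apply the lemma to the realized benchmark history. If $G(1+V_N/\eta)\le k/2$, then $d^k_n\le3\cdot2^{-k/2}$ for all $n\le N$. A first departure at time $n$ then requires $|L_n+r_n|\le3\cdot2^{-k/2}$. Given the state, $L_n$ is independent of $r_n$ and has a bounded density. By Lemma~\ref{lem:bench},
\[
\BP(\cD_{k,N})\le\BP\big(G(1+V_N/\eta)>k/2\big)+CN2^{-k/2}\le N^C\ee^{-ck}.
\]

Finally, let $W$ be the total number of benchmark mistakes. Densities with power tails are tail-regular, so $\BE[W]<\infty$ when $\tilde\alpha-\alpha\in(0,1)$, by Theorem~1 of \citet{ABMPT}. Under any order $k$ profile,
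\[
\BE[W_N]\le\BE[W]+N\,\BP(\cD_{k,N})\le\BE[W]+1
\]
as soon as $ck\ge(C+1)\log N$.\qed

\end{document}
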